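# The Exact Trade-Off Between Size and Error in Decision Trees with Noisy Features

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine how the misclassification probability of the best decision tree decays with its number of leaves, in the noisy channel model of Goodman and Smyth. With $L$ leaves and $L^R$ classes the least error is $L^{-E(R)+o(1)}$. We give $E(R)$ explicitly, at every $R>0$, for binary features with arbitrary positive error rates and for $m$-ary symmetric noise. For any other channel with positive transition probabilities we give it at high rates. The optimum is attained by a strictly top-down algorithm of the Shannon–Fano type with a local termination rule, so neither look-ahead nor pruning can improve the exponent. When the number of leaves is replaced by the maximum depth, the same proof gives the fixed-length feedback reliability function of binary asymmetric and $m$-ary symmetric channels at all rates.**

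## I. Introduction

A tree classifier can be charged for its average depth, its maximum depth, or its number of leaves. Without noise the last cost is trivial, since $K$ classes need $K$ leaves. With noise each class must appear at many leaves. Their number fixes the memory of the classifier and is the quantity penalized in cost-complexity pruning [2]. It is also a lower bound on the size of any training set that reaches every leaf.

Goodman and Smyth [1] modeled each feature measurement as one use of a noisy channel, and identified top-down design with Shannon–Fano coding. They showed that a distribution with no dominant class can be split at least as evenly as $1/3$ to $2/3$, and deduced bounds relating depth to error. Two questions were left unsettled. What is the true trade-off between the cost of a tree and its error? Can it be reached by an algorithm that must both split and terminate without looking ahead?

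A tree with unrestricted questions is a feedback code, so the optimal exponent for average depth is that of Burnashev [3]. Maximum depth corresponds to fixed-length feedback codes. Berlekamp [4] analyzed these at zero rate and gave a straight-line converse. Zigangirov [5], D'yachkov [6], Burnashev [7], and Nakiboğlu and Zheng [8] improved on random coding with schemes that split the messages according to their current likelihoods. The sphere-packing bound for general channels with feedback is due to Augustin [9] and Nakiboğlu [10]. These bounds leave a gap at low positive rates.

Less is known about the number of leaves. Pruning finds the best subtree of a given tree [2], [11]. Kearns and Mansour [12] bound the error by a power of the size under a weak learning assumption, and Agarwal, Ben-David, and Blais [13] relate the logarithm of the size to an information measure. We know of no earlier determination of the optimal exponent for noisy features.

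We determine it here, and treat maximum depth by the same argument. The algorithm splits a set of weights obtained from the class probabilities by tilting, capping, and a strong quadratic penalty. The tilting is Gallager's [14], and the analysis of regularized weights is borrowed from online learning [15]. The main new step is the use of the penalty to handle a few likely classes and exponentially many unlikely ones with the same question. The converse builds on Augustin's idea of varying the tilt from block to block, and on the two-stage argument of [4], [16]. It takes the form of a deterministic search for one bad path. We claim no novelty for the zero-rate values or the high-rate formula in the depth case.

## II. Tree Design as a Coding Problem

The class $\boldsymbol C$ takes $K\ge2$ values with positive probabilities $\pi_c$. The noise is a channel $W(y|x)$ with $m\ge2$ inputs and a finite output alphabet $Y$. Throughout, its rows $W_x$ are distinct and its entries are positive. Thus
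$$e^{-D}\le W(y|x)\le e^{-D'}$$
for constants $D,D'>0$. Entropies are in nats unless stated otherwise.

An internal node $v$ carries a *question* $f$, which maps classes to inputs, and has one child $vy$ for each output $y$. A sample of class $c$ moves to $vy$ with probability $W(y|f(c))$, independently of earlier steps. Every question is available at every node, as in the upper bounds of [1]. A fixed table of features with this noise only restricts the choice, so our lower bounds on error apply to every such table.

Let $w_c(v)$ be the probability that a sample has class $c$ and reaches $v$, and put
$$\mathrm{err}(v)=\sum_c w_c(v)-\max_c w_c(v).$$
The misclassification probability $P_e$ is the sum of $\mathrm{err}(v)$ over the leaves.

The *cost* of a tree is $\ln L$ in the *size case*, where $L$ is the number of leaves. In the *depth case* it is the maximum depth. Let $P(K,t)$ be the least $P_e$ at cost at most $t$ with $K$ equiprobable classes. We seek
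$$E(R)=\lim_{t\to\infty}-\frac1t\ln P(\lceil e^{Rt}\rceil,t),\qquad R>0 .$$

The two cases differ only in one definition. For a positive vector $\varphi$ on $Y$ with sum at most 1, define $\mathcal E(\varphi)\ge0$ by
$$\sum_y\varphi(y)^{1/(1+\mathcal E)}=1\quad\text{(size)},\qquad \sum_y\varphi(y)=e^{-\mathcal E}\quad\text{(depth)}. \tag{1}$$
The function $\mathcal E$ is continuous, decreasing in each coordinate, and concave in $\ln\varphi$. For concavity in the size case, note that $\mathcal E(\varphi)\ge E$ means $(1+E)\ln\sum_y e^{\ln\varphi(y)/(1+E)}\le0$, and the left side is jointly convex in $(\ln\varphi,E)$.

For $\rho\ge0$ we always write $s=1/(1+\rho)$. For probability vectors $P$ and $b$ on the inputs, let
$$\varphi_{P,\rho}=\Big(\sum_xP(x)W_x^{\,s}\Big)^{1/s},\qquad E_0(\rho)=\max_P\mathcal E(\varphi_{P,\rho}),\qquad J(b)=\mathcal E\Big(\prod_xW_x^{\,b_x}\Big), \tag{2}$$
with operations taken coordinatewise. The function $E_0$ is continuous and bounded, and $E_0(0)=0$. The function $J$ is concave and vanishes only at the point masses. When $m=2$ we abbreviate $J(b,1-b)$ to $J(b)$, where $b$ is the weight of input 0.

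Call $W$ *symmetric* if every permutation of its inputs has the same effect as some permutation of its outputs. We define a constant $E_*$ for two types of channel.

*Type A:* Here $m=2$, and the inputs can be labeled so that $J(b)\ge J(1-b)$ for all $b\le1/2$. With this labeling put
$$E_*=\max_{k=2,3,\dots}\ \min\Big\{J\Big(\frac1k\Big),\,J\Big(\frac2{k+1}\Big)\Big\}. \tag{3}$$
Every symmetric channel with two inputs is of this type, with $E_*=J(1/3)$.

*Type B:* Here $m\ge3$ and $W$ is symmetric. Put $E_*=J(\frac12,\frac12,0,\dots,0)$. This type includes the $m$-ary noise model of [1, Theorem 2].

*Theorem 1:* The following hold in both the size case and the depth case.

a) For a channel of Type A or B and every $R>0$,
$$E(R)=\max_{\rho\ge0}\big[\min\{E_0(\rho),E_*\}-\rho R\big]. \tag{4}$$

b) Every channel with two inputs and two outputs is of Type A.

c) For an arbitrary channel, $E(R)=\max_{\rho\ge0}[E_0(\rho)-\rho R]$ whenever this maximum is attained at some $\rho\le1$.

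*Proof:* See Section VI for a) and c), and Appendix IV for b).

*Example:* Take the size case, with binary features that are wrong with probability $0.1$. Then
$$E_0(\rho)=\rho-(1+\rho)\log_2(0.1^s+0.9^s).$$
The constant $E_*$ solves $0.4327^{1/(1+E)}+0.2080^{1/(1+E)}=1$, which gives $E_*\approx0.680$. With $L=K^4$ leaves, (4) gives a least error of about $K^{-0.33}$. For any fixed $K\ge3$, Theorems 4 and 5 below give a least error of $L^{-E_*+o(1)}$. Asymptotically, each tenfold reduction in error costs about thirty times as many leaves.

## III. A Top-Down Algorithm for Tree Design

The algorithm has a tilt $\rho\ge0$, a cap $\alpha\in(0,1/2]$, a target exponent $E\ge0$, and a tolerance $\eta\in(0,1]$. At a node $v$, choose a class $c^*$ of largest $w_c(v)$ and call it the *leader*. For probability vectors $a$ on the classes define
$$F_v(a)=\sum_ca_c\ln w_c(v)+(1+\rho)H(a)-\eta^{-2}\sum_ca_c^2,\qquad \Phi(v)=\max_{a:\ a_{c^*}\le\alpha}F_v(a). \tag{5}$$
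The entries of the unique maximizer $a$ are the *weights* at $v$. If the cap and the quadratic term are removed and $\rho=0$, they are the posterior probabilities that are split in [1].

A class is *heavy* if $a_c\ge\eta$, and *light* otherwise. Let $\bar a$ be the total light weight. The question at $v$ is formed in two steps.

1) Choose an input $f(c)$ for each heavy class, and an input distribution $P$, such that
$$\mathcal E(\varphi)\ge E,\qquad\text{where}\quad\varphi=\varphi_{P,\rho}^{\,\bar a}\prod_{c\text{ heavy}}W_{f(c)}^{\,a_c}. \tag{6}$$

2) Assign the light classes so that the light weight on each input $x$ is within $\eta$ of $\bar aP(x)$.

Step 2 is always possible. Lay the light weights end to end, cut the resulting interval in the proportions $P$, and assign each class according to its left endpoint. Step 1 is the subject of Section IV.

Call a probability vector *admissible* if some entry equals $\alpha$ or all entries are at most $\alpha$.

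*Theorem 2:* The weights are admissible, and
$$\ln\mathrm{err}(v)-\eta^{-2}\le\Phi(v)\le(1+\rho)\ln\sum_cw_c(v)^s. \tag{7}$$
For a question formed as above and every output $y$,
$$\Phi(vy)\le\Phi(v)+\ln\varphi(y)+C_0\eta,\qquad C_0=D^2/4+me^D. \tag{8}$$

*Proof:* See Appendix I.

The quadratic term explains the form of (8). Without it, all classes would enter through a single power mean, and a few indivisible heavy classes could make that mean too large. With it, the heavy weights barely move in one step, so those classes enter through the smaller geometric mean. The price $\eta^{-2}$ in (7) is paid only once on each path.

## IV. Bounds on the Progress Available at a Node

Call $(\rho,\alpha,E)$ *feasible* if (6) can be met for every admissible vector and every division of the classes into heavy and light.

*Theorem 3:* Let $0\le E\le E_0(\rho)$. Then $(\rho,\alpha,E)$ is feasible in each of the following cases.

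a) The channel is arbitrary, $\rho\le1$, and $\alpha=1/2$.

b) We have $m=2$, $\alpha=1/k$ for an integer $k\ge2$, and $E\le\min\{J(1/k),J(2/(k+1))\}$.

c) The channel is of Type B, $\alpha=1/2$, and $E\le E_*$.

*Proof:* See Appendix II.

Part b) rests on the fact that an admissible vector has a subset of weight between $1/k$ and $2/(k+1)$. For $k=2$ this is the splitting theorem of Goodman and Smyth [1, Theorem 3]. By Theorem 1, their constant $1/3$ therefore sets the exact limit on every tree with symmetric binary noise.

Asymmetric noise can require other values of $k$. In the depth case with rows $(1-\epsilon,\epsilon)$ and $(\frac12,\frac12)$, we have $J(b)\to(1-b)\ln2$ for each $b>0$ as $\epsilon\to0$. The best $k$ then grows without bound.

## V. Termination Rules

In the depth case we stop at depth $\lfloor t\rfloor$. In the size case we use the following rule.

*The Error-Mass Rule:* Declare $v$ a leaf as soon as $\mathrm{err}(v)\le\lambda$.

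The threshold applies to the node's contribution to the total error. An ambiguous node is therefore made a leaf if samples rarely reach it.

*Theorem 4:* Let $(\rho,\alpha,E)$ be feasible, and put $\Lambda=(\sum_c\pi_c^s)^{1+\rho}$. For $t\ge1$ and $\eta=t^{-1/3}$, with a suitable $\lambda$ in the size case, the algorithm yields a tree of cost at most $t$ with
$$P_e\le\Lambda\exp(-Et+C_1t^{2/3}). \tag{9}$$
Here $C_1$ depends only on $W$ and $E$. For equiprobable classes, $\Lambda=K^\rho$.

*Proof:* By (7), $e^{\Phi}\le\Lambda$ at the root. In the depth case, (6) and (8) show that the sum of $e^{\Phi}$ over level $n$ is at most $\Lambda e^{n(C_0\eta-E)}$. Taking $n=\lfloor t\rfloor$ and using (7) gives (9).

In the size case put
$$\theta=\frac1{1+E},\qquad\lambda=\Lambda\exp\big(-(1+E)t+C_1t^{2/3}\big).$$
A node at level $n$ has probability at most $e^{-nD'}$, and $\Lambda\ge1$. Hence internal nodes occur only at levels $n\le n_0=(1+E)t/D'$.

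By (6) and (8), the sum of $e^{\theta\Phi}$ over level $n$ is at most $(\Lambda e^{C_0\eta n})^\theta$. By (7), each internal node contributes at least $(\lambda e^{-\eta^{-2}})^\theta$. Each level therefore has at most
$$\exp\Big(t-\theta\big[C_1-1-C_0(1+E)/D'\big]t^{2/3}\Big)$$
internal nodes. Unless the root is a leaf, $L$ is at most $|Y|(n_0+1)$ times this number. Thus $L\le e^t$ if $C_1$ is large enough, and $P_e\le L\lambda$ gives (9). ∎

Let $\gamma$ be the maximum of $I(X;Y)/H(Y)$ over input distributions of $W$.

*Corollary to Theorem 4:* For any channel, $K^{1/\gamma+o(1)}$ leaves are necessary and sufficient to classify $K$ equiprobable classes with error tending to zero.

*Proof:* Implicit differentiation of (1) shows that $\mathcal E(\varphi_{P,\rho})$ has slope $I(X;Y)/H(Y)$ at $\rho=0$. If $R<\gamma$, then $E_0(\rho)>\rho R$ for some $\rho\le1$. Theorems 3a) and 4 now give sufficiency.

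Conversely, let $\boldsymbol T$ be the leaf reached. At each node the information gained is at most $\gamma$ times the branch entropy. The chain rule gives $I(\boldsymbol C;\boldsymbol T)\le\gamma H(\boldsymbol T)\le\gamma\ln L$, and Fano's inequality gives necessity. ∎

The ratio defining $\gamma$ is Quinlan's gain ratio [18]. In the example of Section II, $\gamma\approx0.531$, so about $K^{1.88}$ leaves are needed.

## VI. Bounds on the Performance of Any Tree

Let $\delta_x$ denote the point mass at input $x$.

*Theorem 5:* For any channel, suppose that an integer $j\ge2$ and numbers $E>0$ and $\kappa\ge0$ satisfy
$$J(b)\le E\quad\text{whenever all entries of $b$ are multiples of }1/j, \tag{10}$$
$$J\big(u\delta_x+(1-u)\delta_{x'}\big)\le E+\kappa(u-1/j)\quad\text{for all }x,x'\text{ and }u\in[0,1]. \tag{11}$$
Then $P(K,t)\ge e^{-Et-o(t)}$ for each fixed $K\ge j$. Moreover, for each $R>0$,
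$$P(\lceil e^{Rt}\rceil,t)\ge e^{-Ft-o(t)},\qquad F=\max_{\rho\ge0}\big[\min\{E_0(\rho),E\}-\rho R\big].$$

*Proof:* See Appendix III.

*Proof of Theorem 1a) and c):* Theorems 3 and 4 show that the stated exponents are attained. For the converse in c), apply Theorem 5 with $j=2$, $\kappa=0$, and $E=\max J$. For a), it remains to verify (10) and (11) with $E=E_*$.

For Type B, take $j=2$ and $\kappa=0$. On each edge of the simplex $J$ is concave and symmetric, so its maximum there is $E_*$.

For Type A, the same choice works if $J\le E_*$ everywhere. Otherwise $\{b:J(b)>E_*\}$ is an interval $(b_1,b_2)$ with $0<b_1<1/2$. Let $j\ge3$ be the least integer with $1/j\le b_1$. If $2/j<b_2$, then both $1/(j-1)$ and $2/j$ lie in this interval, contradicting (3) with $k=j-1$. So the interval contains no multiple of $1/j$, which proves (10).

Let $\kappa$ be the slope of a supporting line to $J$ at $1/j$. It is positive, since $J$ takes larger values to the right. For $u\in[0,1]$, the Type A property gives
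$$0\le\max\{J(u),J(1-u)\}=J(\min\{u,1-u\})\le J(1/j)+\kappa(u-1/j).$$
This proves (11), including the case $x=x'$, where its left side is zero. ∎

## VII. Worst-Case Noise

The construction also applies when an adversary falsifies up to a fraction $q$ of the answers to $m$-ary questions. For $m\ge3$, Ahlswede, Deppe, and Lebedev [19] found the optimal rate for $q\ge1/m$ and left a gap for smaller $q$. In that range the usual volume bound limits the rate to
$$R_q=\ln m-H(q,1-q)-q\ln(m-1).$$

*Theorem 6:* Let $m\ge3$, $0<q\le1/m$, and $0<R<R_q$. For large $n$, some tree of depth $n$ identifies each of $K=\lceil e^{Rn}\rceil$ classes whenever at most $qn$ answers are false.

*Proof:* Put $z=(m-1)(1-q)/q$. Since $q\le1/m$, we have $\sqrt z\ge m(1-q)$. Use the $m$-ary symmetric channel in which the true answer is $z^{1+\rho}$ times as likely as each false one. Substitution in (2), with $P$ uniform, shows that in the depth case both $E_0(\rho)$ and $E_*$ are at least
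$$E=(1+\rho)\ln(m(1-q))-\ln m.$$
For large $\rho$, Theorems 3c) and 4 give $P_e\le K^\rho e^{-En+o(n)}$.

A single misclassified path with at most $qn$ false answers would contribute at least $K^{-1}m^{-n}z^{-(1+\rho)qn}$ to $P_e$. Now $\ln(m(1-q))-q\ln z=R_q$. If we fix $\rho$ with $(1+\rho)(R_q-R)>2\ln m$, that contribution exceeds the bound on $P_e$ for large $n$. So no such path exists. ∎

## VIII. Conclusion

For binary features and for symmetric noise, the trade-off between size and error is given exactly by (4). A top-down algorithm that examines only the current node attains it, and the same holds for maximum depth.

The algorithm uses the channel law and assumes that every question is available. We have not treated channels with zero transition probabilities. For channels outside Types A and B, the exponent at low rates is not determined in general.

## Appendix I

*Proof of Theorem 2*

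The function $F_v$ is strictly concave. Its maximizer $a$ in (5) has positive entries, because the entropy has infinite slope at zero. If $a_{c^*}<\alpha$, then $a$ is also the unconstrained maximizer. If moreover $a_c>a_{c^*}$ for some $c$, exchanging these two entries would not decrease $F_v$, contrary to uniqueness. Hence $a$ is admissible.

For the upper bound in (7), drop the cap and the quadratic term and use the Gibbs variational formula. For the lower bound, evaluate $F_v$ at the vector with entry 0 at $c^*$ and entries $w_c(v)/\mathrm{err}(v)$ elsewhere.

To prove (8), we first show that
$$\Phi(vy)\le\max_{a':\ a'_{c^*}\le\alpha}F_{vy}(a'), \tag{12}$$
where $c^*$ is still the leader at $v$. Let $c'$ be the leader at $vy$, and let $a'$ be the weights there. If $a'_{c^*}\le\alpha$, there is nothing to prove. Otherwise $a'_{c^*}>\alpha\ge a'_{c'}$. Exchanging these two entries meets the constraint in (12) and does not decrease $F_{vy}$.

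Fix $a'$ with $a'_{c^*}\le\alpha$, and put
$$d_c=a'_c\ln(a'_c/a_c)-a'_c+a_c\ge0.$$
Optimality of $a$ gives $\nabla F_v(a)\cdot(a'-a)\le0$. Hence
$$F_v(a')\le\Phi(v)-\frac1s\sum_cd_c-\eta^{-2}\sum_c(a'_c-a_c)^2 .$$
Let $\mu=\ln\varphi_{P,\rho}(y)$ and $z_x=\ln W(y|x)-\mu$. Then $|z_x|\le D$ and $\sum_xP(x)e^{sz_x}=1$. Also
$$F_{vy}(a')=F_v(a')+\mu+\sum_ca'_cz_{f(c)}.$$

We bound the contribution of each class separately. For a heavy class, completing the square gives
$$a'_cz_{f(c)}-\eta^{-2}(a'_c-a_c)^2\le a_cz_{f(c)}+\eta^2D^2/4 .$$
There are at most $1/\eta$ heavy classes. For a light class, maximizing over $a'_c$ gives
$$a'_cz_{f(c)}-d_c/s\le a_c\,(e^{sz_{f(c)}}-1)/s .$$
The right sides would sum to zero if the light weight on each input $x$ were exactly $\bar aP(x)$. Since $|e^{sz_x}-1|/s\le e^D$, their actual sum is at most $m\eta e^D$.

Finally, $\mu+\sum_{c\text{ heavy}}a_cz_{f(c)}=\ln\varphi(y)$. Adding these bounds and using (12) proves (8). ∎

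## Appendix II

*Proof of Theorem 3*

Write $U_x=W_x^s$ and $U_P=\sum_xP(x)U_x$. In the size case put $r=(1+\rho)/(1+E)$ and $\omega=1$. In the depth case put $r=1+\rho$ and $\omega=e^{-E}$. Then
$$\mathcal E(\varphi)\ge E\iff\sum_y\big(\varphi(y)^s\big)^r\le\omega. \tag{13}$$
Call such a vector *good*. A positive vector below a good vector is good, and so is a weighted geometric mean of good vectors. Let $P^*$ attain $E_0(\rho)$, so that $\varphi_{P^*,\rho}$ is good.

*Part a).* We use only $r\le2$. With $\alpha=1/2$, every entry of an admissible vector is at most $1/2$, so $ra_c\le1$. Take $P=P^*$, and draw the inputs of the heavy classes independently from $P^*$. By Jensen's inequality, the mean of
$$\sum_yU_{P^*}(y)^{r\bar a}\prod_{c\text{ heavy}}U_{f(c)}(y)^{ra_c}$$
is at most $\sum_yU_{P^*}(y)^r\le\omega$. Some assignment therefore meets (6).

*Part b).* We first find a set of classes of total weight $b\in[1/k,\,2/(k+1)]$. If some entry equals $1/k$, take that class. Otherwise repeatedly merge the two smallest entries. While all entries are below $1/k$, there are at least $k+1$ of them, so the merged entry is at most $2/(k+1)$. The first entry to reach $1/k$ gives the required set.

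Send the heavy classes in this set to input 0, and the other heavy classes to input 1. If $\sigma$ is the heavy weight on input 0, then $b\in[\sigma,\sigma+\bar a]$. The interval $\{u:J(u)\ge E\}$ contains $b$. It also contains $p=P^*(0)$, because a geometric mean is at most the corresponding power mean. There are two cases.

*Case 1)* $p\in[\sigma,\sigma+\bar a]$: Choose $P$ with $\sigma+\bar aP(0)=p$. The arithmetic–geometric mean inequality gives
$$\varphi^s=U_0^{\sigma}\,U_1^{1-\sigma-\bar a}\,U_P^{\bar a}\le U_{P^*},$$
so $\varphi$ is good.

*Case 2)* $p\notin[\sigma,\sigma+\bar a]$: One endpoint $u$ of this interval lies between $b$ and $p$, so $J(u)\ge E$. Taking $P$ to be the appropriate point mass gives $\varphi=W_0^uW_1^{1-u}$, which is good.

*Part c).* By the proof of a), we may assume $r>2$. Then $\sum_yU_P(y)^r$ is convex and symmetric in $P$, so $\varphi_{P,\rho}$ is good for uniform $P$. Each $\sqrt{W_xW_{x'}}$ with $x\ne x'$ is also good. Let $h=1-\bar a$, and let $a_1$ be the largest heavy weight, or zero if there is none.

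*Case 1)* $a_1\le h/2$: Take $P$ uniform. This suffices if $h=0$. Otherwise start from the individual heavy classes and merge the two lightest groups until at most three remain. Each group has weight at most $h/2$. Give the groups distinct inputs. A probability vector with entries at most $1/2$ is a convex combination of permutations of $(\frac12,\frac12,0,\dots,0)$. Hence $\varphi$ is a geometric mean of good vectors.

*Case 2)* $a_1>h/2$: Send the largest heavy class to input 1. Send the others, of total weight $\sigma<a_1$, to input 2. Then
$$\varphi=\big(\sqrt{W_1W_2}\big)^{2\sigma}\big(W_1^u\varphi_{P,\rho}^{1-u}\big)^{1-2\sigma},\qquad u=\frac{a_1-\sigma}{1-2\sigma}\le\frac12 .$$
It suffices to make $W_1^u\varphi_{P,\rho}^{1-u}$ good.

If $u\le1/m$, choose $P$ so that $u\delta_1+(1-u)P$ is uniform, and apply the arithmetic–geometric mean inequality. At $u=1/m$ this choice is the uniform distribution $P'$ on the inputs other than 1. The same $P'$ works at $u=1/2$, since $r/2>1$ gives
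$$\sum_y\big(U_1(y)U_{P'}(y)\big)^{r/2}\le\sum_xP'(x)\sum_y\big(U_1(y)U_x(y)\big)^{r/2}\le\omega.$$
Taking geometric means shows that $P'$ works for all $u\in[1/m,1/2]$. ∎

## Appendix III

*Proof of Theorem 5*

Fix $\delta\in(0,1)$ and a tree of cost at most $t$. The $O$ and $o$ terms below may depend on $\delta$ but not on the tree.

In the size case, cut the tree at depth $\lceil(E+2)t/D'\rceil$. This adds at most $e^{-(E+1)t}$ to its error, which is negligible since $F\le E$. Thus in both cases we may assume that the depth is $O(t)$.

Let $P_e(v)>0$ be the sum of $\mathrm{err}$ over the leaves of the subtree at $v$, and let $t(v)$ be the cost of that subtree. Define a clock by $\tau(\text{root})=t$ and
$$\tau(vy)=\tau(v)-\min\{t(v)-t(vy),\,D/\delta\}.$$
Then $0\le t(v)\le\tau(v)\le t$, and the clock changes by $O(1)$ in each step. We construct one path from the root to a leaf, using two lemmas.

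*Lemma 1:* Let $v$ be internal, let $\varphi\ge e^{-D}$ have sum at most 1, and let $A\ge\mathcal E(\varphi)+\delta$. Then some child satisfies
$$\ln\varphi(y)\ge\ln\frac{P_e(vy)}{P_e(v)}-A\,[\tau(v)-\tau(vy)]. \tag{14}$$

*Proof:* Put $p_y=P_e(vy)/P_e(v)$ and $t_y=t(v)-t(vy)$, so that $\sum_yp_y=1$. In the size case $\sum_ye^{-t_y}=1$. With $\theta=1/(1+A)$, Hölder's inequality gives
$$\sum_y(p_ye^{-At_y})^\theta=\sum_yp_y^\theta\,(e^{-t_y})^{1-\theta}\le1\le\sum_y\varphi(y)^\theta .$$
In the depth case $t_y\ge1$, so $\sum_yp_ye^{-At_y}\le e^{-A}\le\sum_y\varphi(y)$.

In both cases $\varphi(y)\ge p_ye^{-At_y}$ for some $y$. This is (14) if $t_y\le D/\delta$. Otherwise the right side of (14) is at most $-D$, and (14) holds trivially. ∎

The second lemma is online gradient ascent [17]. We write $g^+=\max\{g,0\}$.

*Lemma 2:* Suppose that at most $N$ numbers $g_i\in[-\Gamma,\Gamma]$ are revealed in turn, each after a number $u_i\in[0,u^*]$ has been chosen. The choices can be made so that
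$$\sum_iu_ig_i\ge u^*\Big(\sum_ig_i\Big)^+-u^*\Gamma\sqrt N.$$

*Proof:* Assume $u^*>0$. Let $h=u^*/(\Gamma\sqrt N)$, and let $u_{i+1}$ be the point of $[0,u^*]$ nearest to $u_i+hg_i$. For $u\in\{0,u^*\}$,
$$(u_{i+1}-u)^2\le(u_i-u)^2+2hg_i(u_i-u)+h^2\Gamma^2.$$
Summing over $i$ proves the claim. ∎

*A bounded number of classes.* We claim that if $j$ classes have the same probability $w_c(v)=w$ at a node $v$, then
$$\ln w-\ln P_e(v)\le(E+\delta)\tau(v)+o(t). \tag{15}$$
At the current node, let $\bar x$ be the mean of $\ln w_c$ over these $j$ classes, and let $x_1\ge x_2$ be the two largest values. Put
$$Q=\bar x-\ln P_e-(E+\delta)\tau,\qquad G=x_1-x_2-\kappa\tau .$$
We must show that $Q\le o(t)$ at $v$, where $G\le0$.

While $G<0$ and the node is internal, descend by Lemma 1. Take $\varphi$ to be the geometric mean of the $j$ rows $W_{f(c)}$, and take $A=E+\delta$, as (10) permits. By (14), $Q$ does not decrease. Since $G$ changes by $O(1)$ per step, this stage ends with $G\le O(1)$.

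From now on let $x_1$ and $x_2$ follow the two classes that lead at this point, called 1 and 2, even if their order changes. Put
$$Q'=x_2-\ln P_e-(E+\delta-\kappa/j)\tau .$$
At the current node $\bar x\le x_2+(x_1-x_2)/j$, so
$$Q\le Q'+G/j\le Q'+O(1). \tag{16}$$
Condition (11) at $u=0$ gives $E\ge\kappa/j$. At any leaf $P_e\ge\min\{w_1,w_2\}$, so there
$$Q'\le(x_2-x_1)^+\le(-G)^+. \tag{17}$$
If the first stage ended at a leaf, then $x_1\ge x_2$. Hence $Q'\le0$, and (15) follows.

Otherwise it ended with $G=G_0\ge0$ and $Q'=Q'_0$, say. Continue to a leaf by Lemma 1, using at step $i$
$$\varphi=W_{f(1)}^{u_i}W_{f(2)}^{1-u_i},\qquad A=E+\delta+\kappa(u_i-1/j),$$
as (11) permits for any $u_i\in[0,1]$. If $g_i$ is the decrease of $G$ in this step, (14) says that $Q'$ increases by at least $u_ig_i$. Choose the $u_i$ by Lemma 2. At the leaf,
$$Q'\ge Q'_0+(G_0-G)^+-O(\sqrt t).$$
Since $G_0\ge0$, comparison with (17) gives $Q'_0\le O(\sqrt t)$. With (16), this proves (15).

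Applying (15) at the root and letting $\delta\to0$ proves the assertion for fixed $K$.

*Exponentially many classes.* Let $K=\lceil e^{Rt}\rceil$ and $\rho^*=(E-F)/R\ge0$. For $\rho<\rho^*$ we have $F+\rho R<E$. The definition of $F$ therefore gives
$$E_0(\rho)\le F+\rho R,\qquad0\le\rho\le\rho^*. \tag{18}$$
The endpoint follows by continuity, or from $E_0(0)=0$ if $\rho^*=0$.

We descend in blocks of $n=\lceil t^{1/3}\rceil$ steps, ending a block early at a leaf. Put $B=(n+1)^{m|Y|}$. Between blocks we hold a set $S$ of classes having a common probability $w$ at the current node. Initially $S$ contains all classes. A new block begins whenever the node is internal and $|S|\ge jBe^{nD}$.

Each block uses one value $\rho\in[0,\rho^*]$. At each of its steps, let $P$ be the law of $f(c)$ when $c\in S$ is drawn with probability proportional to $w_c^s$. Descend by Lemma 1 with
$$\varphi=\varphi_{P,\rho},\qquad A=F+\rho R+\delta,$$
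as (18) permits. The step multiplies $(\sum_{c\in S}w_c^s)^{1/s}$ by exactly $\varphi(y)$.

At the end of the block, $w_c$ for $c\in S$ depends only on how often each input–output pair occurred in the block. It therefore takes at most $B$ values. Keep the level set $S'$ that contributes most to $\sum_{c\in S}w_c^s$. The values differ by a factor of at most $e^{nD}$, so $|S'|\ge|S|e^{-nD}/B\ge j$.

Put $\Xi=\ln(w|S|/P_e)$ between blocks. Let $\Delta$ be the decrease of $\tau$ during the block, and let $g=\ln(|S|/|S'|)-R\Delta$. Summing (14) and allowing for the factor $B$ shows that $\Xi$ increases by at least
$$\rho g-(F+\delta)\Delta-(1+\rho^*)\ln B .$$
There are $O(t^{2/3})$ blocks, and $|g|=O(t^{1/3})$. Choose the values of $\rho$ by Lemma 2. Initially $\Xi=-\ln P_e(\text{root})$. If $\Xi_1$, $S_1$, and $\tau_1$ are the final values, then
$$-\ln P_e(\text{root})\le\Xi_1+(F+\delta)(t-\tau_1)-\rho^*\big(R\tau_1-\ln|S_1|\big)^++o(t). \tag{19}$$

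If the process ends at a leaf, its error is at least $(|S_1|-1)w$, so $\Xi_1\le\ln2$. Otherwise $\ln|S_1|=o(t)$, and (15) gives $\Xi_1\le(E+\delta)\tau_1+o(t)$. Since $E-\rho^*R=F$, in either case the right side of (19) is at most $(F+\delta)t+o(t)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix IV

*Proof of Theorem 1b)*

Write the rows as $(ge^{\xi},g'e^{-\zeta})$ and $(ge^{-\xi},g'e^{\zeta})$, with $\xi,\zeta>0$. Both sum to 1, and solving these two linear equations gives
$$g=\frac{\sinh\zeta}{\sinh(\xi+\zeta)},\qquad g'=\frac{\sinh\xi}{\sinh(\xi+\zeta)} . \tag{20}$$
If $\xi=\zeta$, the channel is symmetric. Otherwise, after relabeling, $\zeta<\xi$. By continuity it suffices to show that $J(b)\ne J(1-b)$ for $1/2<b<1$.

Suppose that equality holds, and put $d=2b-1\in(0,1)$. The two vectors in question are $(ge^{d\xi},g'e^{-d\zeta})$ and $(ge^{-d\xi},g'e^{d\zeta})$. We use the function $\chi(z)=z\coth z$, for which
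$$\frac{z\chi'(z)}{\chi(z)}=1-\frac{2z}{\sinh2z} \tag{21}$$
is positive and strictly increasing on $z>0$.

In the depth case, equality means that $\sinh(d\xi)/\sinh(d\zeta)=\sinh\xi/\sinh\zeta$. This is impossible, because the logarithm of the left side has derivative $[\chi(d\xi)-\chi(d\zeta)]/d>0$ in $d$.

In the size case put $\theta=1/(1+J(b))$. The $\theta$th powers of the two vectors both sum to 1, so (20) also holds for $(g^\theta,g'^\theta,\theta d\xi,\theta d\zeta)$. Consequently the function of $u$ given by
$$\frac{\ln[\sinh(u(\xi+\zeta))/\sinh(u\zeta)]}{\ln[\sinh(u(\xi+\zeta))/\sinh(u\xi)]}=1+\frac{\int_\zeta^\xi\chi(uz)\,dz/z}{\int_\xi^{\xi+\zeta}\chi(uz)\,dz/z}$$
takes the same value, $\ln g/\ln g'$, at $u=1$ and at $u=\theta d<1$.

The derivative of the logarithm of each integral with respect to $\ln u$ is a weighted average of (21), evaluated at $uz$, over its range of integration. This average is strictly larger for the denominator. The function is therefore strictly decreasing, a contradiction. ∎

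## References

[1] R. M. Goodman and P. Smyth, "Decision tree design from a communication theory standpoint," *IEEE Trans. Inform. Theory*, vol. 34, pp. 979–994, 1988.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees*. Belmont, CA: Wadsworth, 1984.

[3] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Inform. Transmission*, vol. 12, no. 4, 1976.

[4] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. dissertation, MIT, 1964.

[5] K. Sh. Zigangirov, "Upper bounds for the error probability for channels with feedback," *Probl. Inform. Transmission*, vol. 6, no. 2, 1970.

[6] A. G. D'yachkov, "Upper bounds on the error probability for discrete memoryless channels with feedback," *Probl. Inform. Transmission*, vol. 11, no. 4, 1975.

[7] M. V. Burnashev, "On the reliability function of a binary symmetrical channel with feedback," *Probl. Inform. Transmission*, vol. 24, no. 1, 1988.

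[8] B. Nakiboğlu and L. Zheng, "Upper bounds to error probability with feedback," in *Proc. IEEE Int. Symp. Information Theory*, 2009.

[9] U. Augustin, "Noisy channels," Habilitation thesis, Universität Erlangen-Nürnberg, 1978.

[10] B. Nakiboğlu, "The sphere packing bound for DSPCs with feedback à la Augustin," *IEEE Trans. Commun.*, vol. 67, 2019.

[11] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Optimal pruning with applications to tree-structured source coding and modeling," *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[12] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[13] A. Agarwal, S. Ben-David, and E. Blais, "The information complexity of decision trees," arXiv:2609.12164, 2026.

[14] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inform. Theory*, vol. IT-11, 1965.

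[15] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, 2012.

[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels," parts I and II, *Inform. Contr.*, vol. 10, 1967.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Machine Learning*, 2003.

[18] J. R. Quinlan, "Induction of decision trees," *Machine Learning*, vol. 1, 1986.

[19] R. Ahlswede, C. Deppe, and V. Lebedev, "Non-binary error correcting codes with noiseless feedback, localized errors, or both," in *Proc. IEEE Int. Symp. Information Theory*, 2006.
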